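# Equivalence of Multi-List Streaming Transducers and Their Pipelines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alur and Černý proved that equivalence is in PSPACE for deterministic copyless streaming transducers that make one pass over one list of ordered data. We extend this theorem in two ways at once. A transducer may read several lists, each with its own one-way head, and compare values across lists. Its output may then be passed through a sequence of ordinary one-list transducers. For such pipelines, of size $n$ and with at most $m$ stages, we decide equivalence in space $n^{O(m)}$. The problem is PSPACE-complete for every fixed $m$, even when the number of lists is part of the input, and EXPSPACE-complete when $m$ is unbounded. Only the first stage may read several lists. If the lists can be preprocessed separately before they are combined, equivalence is undecidable.

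## 1 Introduction

Streaming data-string transducers [3] model routines that traverse a list once, compare its values with a few stored ones, and assemble an output by concatenation without copying. The main theorem of [3] places their equivalence problem in PSPACE. Two common kinds of list program lie outside this model. Routines such as merging and intersection of sorted lists traverse several lists, at relative speeds that depend on the data. Other programs feed the result of one routine to another, and the model is not closed under composition [3, Proposition 4].

We study *pipelines*, which cover both kinds. The first stage of a pipeline is a streaming transducer with $k$ input lists. Every later stage reads the single list produced by its predecessor. As in [3], all stages are deterministic and copyless, and data values can only be stored, compared and output. We show that equivalence remains in PSPACE for any fixed number of stages, with $k$ part of the input. The theorem of [3] is the case of one list and one stage. For an unbounded number of stages the problem is EXPSPACE-complete.

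The proof in [3] runs two transducers side by side. With two lists this is impossible, because one transducer may be arbitrarily far ahead on the first list while the other is ahead on the second. Indeed, it is undecidable whether two deterministic two-tape automata accept a common input [16]. Over finite alphabets, Harju and Karhumäki [13] overcame this obstacle algebraically. Ordered data add a second obstacle. Two equivalent programs may compare different pairs of positions, and agree only because the order is transitive.

Our proof has three parts. Section 3 expresses the difference of two pipelines as a weighted sum of conjunctions of inequalities between input values. Section 4 defines coefficients that detect whether such a sum vanishes, and shows that a finite weighted multitape automaton computes them. This bounds the length of a shortest counterexample. Section 5 tests all inputs up to that length in small space and proves the lower bounds.

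## 2 Streaming transducers over several lists

### 2.1 Data strings

Fix an infinite totally ordered set $D$. A *data string* over a finite set $\Sigma$ of tags is a word over $\Sigma\times D$. For a condition $\psi$, we write $[\psi]$ for its truth value, 0 or 1.

### 2.2 Transducer definition

A *$k$-list transducer* $S$ from $\Sigma$ to $\Gamma$ has finite sets $Q$ of states, $V$ of data variables and $X$ of string variables. It also has an initial state, a distinguished variable $curr\in V$, and:

- a map $\lambda:Q\to\{1,\dots,k\}$, which selects the list to read;
- a partial output function $O:Q\to((\Gamma\times V)\cup X)^*$;
- finitely many transitions $(q,\sigma,\varphi,q',\alpha)$.

In a transition, $\sigma$ is a tag or the end marker $\dashv$. The test $\varphi$ is a Boolean formula over atoms $v<curr$ and $curr<v$. The assignment $\alpha$ maps $V$ to $V$ and $X$ to $((\Gamma\times V)\cup X)^*$.

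The transducer is *deterministic*: transitions with the same $q$ and $\sigma$ have mutually exclusive tests. It is *copyless*: a string variable occurs at most once in each $O(q)$, and at most once in all the right-hand sides of an assignment taken together.

The input is a tuple $w=(w_1,\dots,w_k)$ of data strings, each followed by $\dashv$. Initially the data variables are undefined and the string variables are empty. In state $q$ the transducer consumes the next symbol of list $\lambda(q)$ and stores its value in $curr$. A marker leaves $curr$ unchanged. The transducer then takes the transition for that tag whose test holds, and executes the assignment in parallel. A test that mentions an undefined variable fails, and an expression that mentions one is undefined.

Once all $k$ markers are consumed, $[\![S]\!](w)$ is the value of $O$ at the current state. It is undefined if the run blocks earlier. The transducers of [3] are 1-list transducers that do nothing on $\dashv$.

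A *pipeline of depth $m$* is a sequence $P=(S_1,\dots,S_m)$ with matching alphabets, in which $S_1$ is a $k$-list transducer and the others are 1-list transducers. It defines the partial function $[\![P]\!]=[\![S_m]\!]\circ\dots\circ[\![S_1]\!]$. Two pipelines are *equivalent* if they define the same partial function. Sizes are lengths of explicit descriptions, with $k$ written in unary.

### 2.3 Examples

A 2-list transducer merges two sorted lists by keeping the pending element of each in a data variable. It appends the smaller one to its output and advances on that list. Similar transducers compute intersection, difference and alternating interleaving.

The union of two sorted sets can be computed directly, or by a pipeline that merges and then removes adjacent duplicates. Whether these two implementations agree is an instance of our problem.

Depth adds expressive power even for one list. The map $d_1\cdots d_l\mapsto(d_l)^l$ is computed by two stages but not by one [3, Proposition 4].

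## 3 From pipelines to comparison automata

### 3.1 Comparison automata

For a digraph $G$ on a set $W$ and a map $\nu:W\to D$, put
$$1_G(\nu)=[\,\nu(p)\le\nu(q)\text{ for every arc }p\to q\text{ of }G\,].$$
For a tuple $u$ of $k$ tag strings, let $W(u)$ consist of the positions of $u$ and one extra vertex $\star$.

A *comparison automaton* $\mathcal A$ of *width* $r$ has finitely many states, each with at most $r$ *ports*. It has an initial and a final state, both without ports, and finitely many transitions, possibly parallel. A transition from $s$ to $s'$ reads a tag from one of the lists and carries an integer weight and a *diagram*. The diagram is a finite graph with directed *arcs* and undirected *wires*. Its vertices include disjoint copies of the ports of $s$ and of $s'$, a vertex for the position read, and $\star$.

A *complete path* $\pi$ leads from the initial to the final state. It spells a tuple $u$, and its weight $\mathrm{wt}(\pi)$ is the product of its transition weights. Glue its diagrams along consecutive ports, and identify all copies of $\star$. We require that every connected component of the wires then contains exactly one vertex of $W(u)$, its *anchor*. Contracting the wires gives a digraph $G(\pi)$ on $W(u)$. Define
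$$\mathcal A(u,\nu)=\sum_{\pi\text{ complete, spelling }u}\mathrm{wt}(\pi)\,1_{G(\pi)}(\nu).$$
A port may be anchored at a position that is read only later. Composition needs this freedom.

The pair $(u,\nu)$ *encodes* $(w,z)$ if each $u_j$ is the tag string of $w_j$ followed by $\dashv$, the map $\nu$ gives the values of $w$, and $\nu(\star)=z$. Values at markers are arbitrary. We say that $\mathcal A$ *computes* a function $f$ if $\mathcal A(u,\nu)=f(w,z)$ whenever $(u,\nu)$ encodes $(w,z)$, and $\mathcal A$ vanishes on all other pairs.

### 3.2 Composition

**Lemma 1.** *Let a one-list comparison automaton $\mathcal A$ with $N$ states and width $r$ compute $f$. Let $S$ be a $k$-list transducer. Some comparison automaton $\mathcal A'$ computes $(w,z)\mapsto f([\![S]\!](w),z)$, read as $0$ when $[\![S]\!](w)$ is undefined. It has at most $2+|Q|\,2^{k+|V|}(1+N^2)^{|X|}$ states and width $|V|+2|X|r$.*

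*Proof.* Since $[a<b]=1-[b\le a]$, every test expands into an integer combination of *monomials*, that is, conjunctions of weak inequalities between its variables.

A *symbolic run* of $S$ on $u$ is a sequence of transitions that would consume $u$ and give a defined output if all its tests held. Its tests must mention only defined variables. Which variables are defined depends only on the sequence. A symbolic run determines the output tags, and the input position that supplies each output value.

Add to each symbolic run an opening step that empties all string variables, and a closing step that assigns $O(q)\cdot(\dashv,\star)$ to a fresh variable. After the closing step only this variable is *live*. Before any step, the live variables are those occurring in $\alpha(y)$ for some $y$ that is live after it. By copylessness, the symbols written into live variables correspond bijectively to the output positions, including the marker.

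Apart from fresh initial and final states, a state of $\mathcal A'$ records:

- a state of $S$, the exhausted lists and the defined data variables;
- a set of live string variables;
- for each live $x$, a pair $(s_x,s'_x)$ of states of $\mathcal A$, guessed to be those in which $\mathcal A$ enters and leaves the contents of $x$.

It has one port for each defined data variable, and copies of the ports of each $s_x$ and $s'_x$.

A transition of $\mathcal A'$ is given by the following choices. First choose a step of $S$ consistent with the recorded information, and a monomial of its test. Next, for each $y$ live after the step, with $\alpha(y)=a_1\cdots a_l$, choose states $t_0,\dots,t_l$ of $\mathcal A$. The new pair of $y$ is $(t_0,t_l)$. If $a_i$ is a string variable, its old pair must be $(t_{i-1},t_i)$. If $a_i=(\gamma,v)$, then $v$ must be defined, and we choose a $\gamma$-transition of $\mathcal A$ from $t_{i-1}$ to $t_i$. The weight is the coefficient of the monomial times the weights of the chosen transitions.

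To describe the diagram, let $\hat v$ be the position being read if $v=curr$ and the symbol is not a marker. Otherwise let $\hat v$ be the old port of $v$, and put $\hat\star=\star$. The diagram consists of:

- the inequalities of the monomial, as arcs between the vertices $\hat v$;
- a wire from the new port of each defined data variable $v$ to $\widehat{\alpha(v)}$;
- a copy of each chosen diagram of $\mathcal A$, with its position vertex wired to the corresponding $\hat v$;
- for each live $y$, wires that connect in series the new entry ports of $y$, the items $a_1,\dots,a_l$, and the new exit ports of $y$.

In the closing step all lists must be exhausted, the pair must consist of the initial and final states of $\mathcal A$, and the data ports are dropped. The opening and closing steps read nothing, so we glue each of them to the adjacent reading transitions.

Complete paths of $\mathcal A'$ correspond bijectively to triples consisting of a symbolic run, one monomial for each test, and a complete path $\rho$ of $\mathcal A$ on the output tags. In one direction, the chosen transitions concatenate to $\rho$. In the other, each live variable at each time occupies a definite, possibly empty, interval of the output, so $\rho$ determines all the guessed states.

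The glued diagram has two parts. In the first, which holds the test arcs, every data port is wired back to exactly one input position. The second is the diagram of $\rho$ with its ports stretched into chains of wires. Each position vertex of $\rho$ is attached by one wire to the supplier of its value. Hence every wire component has exactly one anchor.

Summing over monomials and over $\rho$, a symbolic run contributes $f(\text{its output},z)$ if all its tests hold, and $0$ otherwise. By determinism, exactly one symbolic run passes its tests when $[\![S]\!](w)$ is defined, and none does otherwise. ∎

**Proposition 1.** *For two pipelines of total size $n$ and depth at most $m$, there is a comparison automaton that is identically zero if and only if they are equivalent. It has $2^{n^{O(m)}}$ states and width $n^{O(m)}$. Its states and transitions, with their weights and diagrams, have size $n^{O(m)}$ and can be enumerated in space $n^{O(m)}$.*

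*Proof.* Identify the output tags with $1,\dots,b-1$. For $o=(\gamma_0,d_0)\cdots(\gamma_{l-1},d_{l-1})$, put
$$E(o,z)=b^l+\sum_{i<l}\gamma_i\,[d_i=z]\,b^i .$$
This number is positive, and the function $E(o,\cdot)$ determines $o$.

Three states without ports suffice to compute $E$. The initial state loops on every tag with weight $b$. It moves to a second state on $\gamma$ with weight $\gamma$, with arcs in both directions between the position and $\star$. The second state loops with weight 1. Both move to the final state on $\dashv$ with weight 1.

For each pipeline, apply Lemma 1 to its stages from last to first. Subtract the two results: identify their initial states, identify their final states, and negate the weights of the first transitions of the second automaton.

In each application of the lemma, a state or transition is assembled from $O(n)$ states and transitions of the previous automaton and $n^{O(1)}$ further bits. Coefficients of monomials are computed by inclusion–exclusion in polynomial space. The bounds follow by induction on the depth. ∎

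## 4 Short counterexamples

A *weighted $k$-tape automaton* of dimension $R$ has disjoint finite alphabets $\Delta_1,\dots,\Delta_k$, a rational $R\times R$ matrix $\mu(a)$ for each letter, a row vector $\iota$ and a column vector $\eta$. Its value $g(v)$ on a tuple $v$ is the sum of $\iota\mu(a_1)\cdots\mu(a_l)\eta$ over all interleavings $a_1\cdots a_l$ of $v$. We use two classical results.

**Fact 1** (Harju and Karhumäki [13]). *If $g$ vanishes on all tuples of total length less than $R$, it vanishes everywhere.*

Their argument applies to rational weights. The algebra $\mathbb Q[\Delta_1^*\times\dots\times\Delta_k^*]$ embeds in a division ring. For $H=\sum_a a\,\mu(a)$ we have $\iota H^i\eta=\sum_{|v|=i}g(v)\,v$, and every $\iota H^i$ lies in the left span of those with $i<R$.

**Fact 2** (Fliess [12]). *If $\chi:\Delta^*\to\mathbb Q$ and the matrix $(\chi(xy))_{x,y\in\Delta^*}$ has rank at most $R$, then a weighted one-tape automaton of dimension $R$ computes $\chi$.*

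### 4.1 Coefficients for order and equality

Let $W$ be a finite set with a linear order $\prec$, unrelated to data values. Let $\infty$ be a new $\prec$-largest element.

A *scheme* $T$ on $W$ declares some elements to be *leaders*, and gives each $p\in W$ a *parent* $\mathrm{par}(p)\succ p$. The parent of a non-leader is a leader. The parent of a leader is a leader or $\infty$. The *block* of a leader consists of itself and its non-leader children.

For a digraph $G$ on $W$, define $c(G,T)\in\{-1,0,1\}$ as follows.

1. If some non-leader has no directed path to its parent inside its block, return $0$.
2. Add an arc $p\to\infty$ for every $p\in W$. Start with the blocks and $\{\infty\}$ as *classes*, and process the leaders in increasing order. For a leader $x$, let $C$ and $C'$ be the classes of $x$ and $\mathrm{par}(x)$. Record the factor
$$[\text{some arc goes from }C\text{ to }C']-[\text{some arc goes from }C'\text{ to }C],$$
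and unite $C$ and $C'$. Return the product of the factors.

At all times, each class contains exactly one element that is an unprocessed leader or $\infty$. In particular $C\neq C'$.

**Lemma 2.** *A rational combination $F=\sum_G a_G1_G$ vanishes on $D^W$ if and only if $\sum_G a_G\,c(G,T)=0$ for every scheme $T$.*

*Proof.* The value $F(\nu)$ depends only on the ordered partition of $W$ into levels of equal value. All ordered partitions occur, since $D$ is infinite. We construct for each $T$ a linear functional that sends $1_G$ to $c(G,T)$, and show that these functionals do not all vanish on a nonzero $F$.

*Equalities.* Let $\Pi$ be a partition of $W$, and take the $\prec$-largest element of each block as its leader. For a linear order $\omega$ of the blocks, put
$$F_\Pi(\omega)=\sum_U(-1)^{|U|-|\Pi|}F(U).$$
Here $U$ ranges over the ordered partitions obtained from $\omega$ by splitting each block into consecutive levels, with its leader in the lowest. If $F\ne0$, choose $U$ with $F(U)\neq0$ and as many levels as possible. For the corresponding $\Pi$ and $\omega$ we get $F_\Pi(\omega)=F(U)\ne0$.

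For $F=1_G$, the sum is zero unless $\omega$ respects the arcs between different blocks. If it does, the sum is a product over the blocks $K$. The factor for $K$ is the sum of $(-1)^{l-1}$ over all chains $I_1\subsetneq\dots\subsetneq I_l=K$ of sets that contain the leader and are closed under predecessors in $G[K]$.

The least such set is the set $I$ of vertices that reach the leader in $G[K]$. If $I=K$, the factor is 1. Otherwise, inserting or deleting $I$ at the start of a chain is a sign-reversing involution, and the factor is 0. This accounts for step 1.

*Strict inequalities.* Identify blocks with their leaders. Extend $F_\Pi$ to linear orders of the leaders and $\infty$, with value 0 unless $\infty$ is on top. For $F=1_G$ this adds the arcs to $\infty$.

For a function $f$ on linear orders, define a function on the linear orders that omit $x$ by
$$\partial_{x,y}f=f(x\text{ inserted just below }y)-f(x\text{ inserted just above }y).$$
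If $f$ is the indicator of the orders that respect a digraph, then $\partial_{x,y}f$ is $[x\to y]-[y\to x]$ times the indicator for the digraph with $x$ contracted into $y$, ignoring loops. Applying $\partial_{x,\mathrm{par}(x)}$ to $F_\Pi$ for all leaders $x$ in increasing order therefore gives the required functional.

Finally, suppose that $f$ is nonzero and vanishes unless $\infty$ is on top. Take an order on which $f$ is nonzero, and move $x$ upward one place at a time until it passes $\infty$. The value changes at some step, so $\partial_{x,y}f\ne0$ for some remaining $y$. This function again vanishes unless $\infty$ is on top. Starting from a nonzero $F_\Pi$, we can thus choose parents one after another so that the final number is nonzero. ∎

### 4.2 Encoding schemes by finite labels

Fix a comparison automaton $\mathcal A$ over $k$ lists, with $N$ states and width $r\ge1$. Let $\prec$ order $W(u)$ list by list and from left to right, with $\star$ last. This order does not depend on how a path interleaves the lists.

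A *cut* of a complete path splits it into a prefix and a suffix. Let $A$ and $B$ be the positions read by these parts. The order $\prec$ divides the positions into $2k$ consecutive *segments* $A_1,B_1,\dots,A_k,B_k$, where $A_j$ and $B_j$ lie in list $j$.

Let $Z_0$ be the set of positions that anchor a port at the cut. Then $|Z_0|\le r$. Every arc from a diagram of the prefix has its ends in $A\cup Z_0\cup\{\star\}$, because a chain of wires leading to $B$ must pass through a port. The symmetric statement holds for the suffix. In particular, $Z_0$ meets every arc between $A$ and $B$.

Given a scheme, a *hub* of the cut is a position with a child on the other side. Put $h=(2k+1)r$.

**Lemma 3.** *If $c(G(\pi),T)\ne0$, every cut of $\pi$ has at most $h$ hubs.*

*Proof.* By step 1, all blocks are weakly connected in $G(\pi)$. Since all factors in step 2 are nonzero, so is every class without $\infty$. A weakly connected set of positions that meets both $A$ and $B$ meets $Z_0$, so at most $r$ such sets can be pairwise disjoint.

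The blocks of hubs with a non-leader child on the other side are disjoint sets of this kind. Hence there are at most $r$ such hubs.

Now fix a segment, and consider the hubs on the other side that have a leader child in it. They come after the whole segment. Just after the segment has been processed, they are still unprocessed. Their classes are therefore distinct, contain neither $\star$ nor $\infty$, and meet both sides. So each of the $2k$ segments contributes at most $r$ hubs. ∎

A *channel* is a triple $(j,j',i)$ with $1\le j\le j'\le k$ and $1\le i\le h$. A *label* for a position of list $j$ specifies:

- whether the position is a leader;
- an *address*, which is a channel $(j,\cdot,\cdot)$, or $\star$, or (for leaders only) $\infty$;
- whether the position is *flagged*;
- for a leader, a set of channels $(\cdot,j,\cdot)$ of which it is a *target*.

The positions whose address is a channel $\kappa$ are its *sources*. A labeling $\theta$ of $u$ is decoded as follows. A source of $\kappa$ preceded by exactly $t$ flagged sources of $\kappa$ gets the $(t+1)$-th target of $\kappa$ as its parent. The addresses $\star$ and $\infty$ name the parent directly. The vertex $\star$ is a leader with parent $\infty$.

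Call $\theta$ *valid* if each channel has as many flagged sources as targets, and every source gets a parent that is $\prec$-larger. A valid labeling defines a scheme $T(\theta)$, without reference to any path.

**Lemma 4.** *If $c(G(\pi),T)\ne0$ for some complete path $\pi$, then $T=T(\theta)$ for a valid $\theta$.*

*Proof.* For a position $y$ with children, the cuts of $\pi$ at which $y$ is a hub form an interval. It extends from the first to the last moment at which $y$ or one of its children is read. By Lemma 3, each cut lies in at most $h$ of these intervals. We can therefore color these positions with $h$ colors so that positions of equal color have disjoint intervals.

If $x$ in list $j$ has parent $y$ in list $j'$, and $y$ has color $i$, give $x$ the address $(j,j',i)$ and make $y$ a target of this channel. Flag $x$ if it is the last child of $y$ in list $j$. Copy the leaders and the parents $\star$ and $\infty$ from $T$.

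Let $x\prec x'$ be sources of one channel, with parents $y\ne y'$. Since $x$ is read before $x'$, the interval of $y$ precedes that of $y'$. So $y$ is read before $y'$, and $y\prec y'$ because they lie in the same list. The sources thus form consecutive groups in the order of their parents, and exactly the last member of each group is flagged. Decoding returns $T$. ∎

### 4.3 Computing the coefficients

Consider words whose letters are pairs of a transition of $\mathcal A$ and a label for the list it reads. If the transitions form a complete path $\pi$ and the labels form a valid labeling $\theta$, let $\chi$ map the word to $\mathrm{wt}(\pi)\,c(G(\pi),T(\theta))$. Let $\chi$ be 0 on all other words.

**Lemma 5.** *The matrix $(\chi(xy))_{x,y}$ has rank at most $L=N\cdot2^{(2kr)^{O(1)}}$.*

*Proof.* Give the prefix $x$ to Alice and the suffix $y$ to Bob. We describe a deterministic protocol with $\log N+(2kr)^{O(1)}$ bits whose transcript determines the factor $c$, taken as 0 on ill-formed words. The pairs with a given transcript form a rectangle, and the weight is a product of a function of $x$ and a function of $y$. The matrix is then a sum of one matrix of rank at most 1 per transcript, which proves the lemma. Whenever a check below fails, the answer is 0.

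*The graph.* Alice checks that her transitions form a path from the initial state, and sends its last state. Bob checks that his transitions continue from there to the final state. Each announces which ports at the cut are joined by their own wires to one another, to $\star$, or to one of their positions. They now have common names for the members of $Z_0$, and each can identify the ends of their own arcs.

*The scheme.* For each channel, let $\delta$ be Alice's number of flagged sources minus her number of targets. In a valid labeling, $|\delta|$ targets of this channel have their flagged source on the other side. So if $|\delta|>h$, the answer is 0 by Lemma 3. Otherwise Alice sends $\delta$, and Bob checks that the total counts agree.

Every parent across the cut is now among Alice's last $h$ targets or Bob's first $h+1$ targets of some channel. The owner of the child can tell which one from $\delta$. Let $Z$ consist of all these targets, together with $Z_0$, $\star$ and $\infty$. The players number their members of $Z$ and announce which member fills each role. Each can then identify the parents of their own positions and finish checking validity.

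They add to $Z$ the leaders of the blocks that meet $Z$, and announce the leader of each member other than $\infty$. We have $|Z|=(2kr)^{O(1)}$. Say that a player *sees* their own positions and $Z$. Each player knows the partition into blocks on the vertices they see. A block that misses $Z$ belongs wholly to one player.

*Step 1.* Each player announces the reachability relation on $Z$ given by their own arcs inside blocks. A position outside $Z$ is incident only to its owner's arcs, so a directed path can change from one player's arcs to the other's only in $Z$. Each player can therefore perform step 1 for their own non-leaders.

*Step 2.* Assign the arc $p\to\infty$ to the owner of $p$, and let Bob handle $\star$. Call a class *shared* if it meets $Z$. The players maintain two invariants: each knows the partition into classes on the vertices they see, and every class that is not shared belongs wholly to one player.

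There is one round for each segment, and a last round for $\star$. Suppose the segment is Alice's. Bob first announces, for each ordered pair of shared classes, whether one of his arcs goes from the first to the second. Alice sees every leader in the segment and its parent. Hence the round unites only shared classes and classes that are wholly hers, and Bob's arcs meet these only in the shared ones. She can therefore compute all the factors of the round. She announces their product and the new partition of $Z$, which restores the invariants. Bob's rounds are symmetric.

Each of these $2k+1$ rounds costs $O(|Z|^2)$ bits. ∎

**Proposition 2.** *If $\mathcal A$ is not identically zero, then $\mathcal A(u,\nu)\ne0$ for some $u$ with fewer than $L$ positions and some $\nu$.*

*Proof.* By Lemma 5 and Fact 2, a weighted automaton of dimension $L$ computes $\chi$. For each list $j$, tag $\sigma$ and label, add up the matrices of the letters that have this label and whose transition reads $\sigma$ from list $j$. The result is a weighted $k$-tape automaton on labeled tuples. Its value is
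$$g(u,\theta)=\sum_{\pi\text{ complete, spelling }u}\mathrm{wt}(\pi)\,c(G(\pi),T(\theta))$$
for valid $\theta$, and 0 otherwise.

By Lemma 2, $\mathcal A(u,\cdot)$ is nonzero exactly when this sum is nonzero for some scheme in place of $T(\theta)$. By Lemma 4, any such scheme comes from a valid labeling. Thus $\mathcal A(u,\cdot)\neq0$ if and only if $g(u,\theta)\ne0$ for some $\theta$. Apply Fact 1 to $g$. ∎

## 5 Decision Problems

### 5.1 Testing multitape automata in small space

A counterexample may be too long to store. Nor can it be guessed symbol by symbol, since the two pipelines consume it in different orders. We use instead the basis isolation method of Agrawal, Gurjar, Korwar and Saxena [1], one tape at a time.

**Lemma 6.** *Consider a weighted $k$-tape automaton with integer entries. Let $R\ge2$ bound its dimension, its number of letters and the absolute values of its entries. Given access to the entries, one can decide in space $(2k\log R)^{O(1)}$ whether its value $g$ is identically zero.*

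*Proof.* By Fact 1 it suffices to try every vector of tape lengths with sum less than $R$. Fix one, and number the letters from 1.

Let $t=\lceil\log R\rceil$. Given moduli $p_0,\dots,p_t$, the *cost* of letter $a$ at position $i$ is the vector $(a(R+1)^i\bmod p_e)_{e\le t}$. The cost of a word is the sum of these vectors in $\mathbb N^{t+1}$. Costs are compared lexicographically.

*Claim.* Let $f(v)=\iota'M(v_1)\cdots M(v_l)\eta'$ be a nonzero function on words of a fixed length $l<R$, where the matrices have dimension $R'$ over some field. For suitable moduli at most $(RR')^{O(1)}$, there is a unique cheapest word with $f(v)\ne0$.

For $e=0,\dots,t$, divide the positions into intervals of length $2^e$, the last possibly shorter. At level $e$ we use only the cost components $0,\dots,e$. For each interval $I$ we construct a set $Y_I$ of at most $R'^2$ words on $I$ with distinct costs. The matrix of every other word on $I$ will be a linear combination of the matrices of cheaper words in $Y_I$.

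The *candidates* for $Y_I$ are all letters at level 0. At higher levels they are the concatenations of the words kept for the two halves of $I$, the second half possibly being empty. By induction, the matrix of a non-candidate is a combination of those of cheaper candidates.

Distinct candidates on $I$ give distinct integers $\sum_i v_i(R+1)^i$. Over all intervals of the level there are $(RR')^{O(1)}$ differences of such integers, each with $O(R\log R)$ prime divisors. Choose a prime $p_e\le(RR')^{O(1)}$ that divides none of them. The candidates on each interval now have distinct costs. Scan them by increasing cost, and keep those whose matrix is independent of the earlier ones. This gives $Y_I$.

At the top level, some kept word has nonzero value. The cheapest such word is cheaper than every other word with nonzero value, which proves the claim.

Suppose that $g$ is nonzero for the chosen lengths. We select moduli and a word $v_j^*$ for each tape in turn. At tape $j$, apply the claim to
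$$f(v_j)=\sum_{v_{j+1},\dots,v_k}g(v_1^*,\dots,v_{j-1}^*,v_j,\dots,v_k)\prod_{j'>j}\prod_i\xi_{j',i,v_{j'}[i]},$$
over the field of rational functions in indeterminates $\xi$. This function has the required form with $R'\le R^k$. To see this, record the positions of the other heads in the state. Their moves form a nilpotent matrix $H$, and $(1-H)^{-1}$ can be absorbed into the letter matrices and the initial vector.

Distinct completions have distinct monomials. So $f(v_j)\ne0$ exactly when $v_1^*,\dots,v_{j-1}^*,v_j$ extends to a tuple with $g\ne0$. Let $v_j^*$ be the unique cheapest such word. Then $v^*$ is the only tuple with $g\neq0$ that has these lengths and its $k$ cost vectors.

The algorithm enumerates lengths, moduli and cost vectors. For each choice it tests whether the sum of $g$ over the matching tuples is nonzero. We have shown that some test succeeds if and only if $g\ne0$.

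Each sum has the form $\iota''J^l\eta''$ with $l<R$. The matrix $J$ is indexed by a state, the head positions and the accumulated costs, which take $(2k\log R)^{O(1)}$ bits. The sum has absolute value $R^{O(R)}$, so it suffices to compute it modulo every number with $O(\log R)$ bits. Recursive squaring, with entries recomputed on demand, does this with recursion depth $O(\log R)$. ∎

### 5.2 Equivalence checking

**Theorem 1.** *Consider two pipelines of deterministic copyless transducers in which only the first stage may read several lists. Let their total size be $n$ and their depth at most $m$. The number of lists is part of the input.*

1. *Equivalence is decidable in space $n^{O(m)}$. Inequivalent pipelines differ on an input of total length $2^{n^{O(m)}}$.*
2. *For every fixed $m\ge1$, the problem is PSPACE-complete.*
3. *When $m$ is part of the input, the problem is EXPSPACE-complete.*

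*Proof.* *Upper bounds.* Let $\mathcal A$ be the automaton of Proposition 1. It is nonzero only at encodings of inputs on which the pipelines differ. By Proposition 2, if it is nonzero at all, it is nonzero on an input with fewer than $L=2^{n^{O(m)}}$ positions. Only the relative order of the values matters, so we may take all values, including $z=\nu(\star)$, from $\{1,\dots,L\}$.

For each such $z$, form a weighted $k$-tape automaton whose letters consist of a list index, a tag and a value in $\{1,\dots,L\}$. Its states are the states of $\mathcal A$ together with values for their ports. A transition of $\mathcal A$ contributes to a matrix entry its weight times the number of assignments of values in $\{1,\dots,L\}$ to its diagram that

- agree with the given values of the ports, the position and $\star$;
- are constant along wires and weakly increasing along arcs.

Along a complete path, the input determines exactly one assignment that is constant on wires, since each wire component has exactly one anchor. This automaton therefore computes $\mathcal A$ on the restricted inputs.

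Its dimension, alphabet and entries are bounded by $2^{n^{O(m)}}$, and each entry is computable in space $n^{O(m)}$. Lemma 6 gives item 1. The upper bounds in items 2 and 3 follow, as we may assume $m\le n$.

*PSPACE-hardness.* We use the usual argument for register automata [10], with one list and one stage. A transducer simulates a deterministic machine with a binary tape of polynomial length, using one data variable per cell. It first reads and stores two values $a<b$, which represent the two bits, and initializes the cells. It requires every later input value to equal $a$. The test $curr<v$ then reads cell $v$, and an assignment writes it. The state holds the machine state and the head position, and the output is defined only on acceptance. This transducer is equivalent to the nowhere defined one exactly when the machine does not accept.

*EXPSPACE-hardness.* Here we use one list and no data tests. Consider a deterministic machine whose configurations have $2^s$ cells, the first and last holding a boundary symbol that never changes. The next content of a cell is a function $\tau$ of the triple of cells centered on it. Input tags are triples of cell contents.

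The first stage checks that consecutive triples overlap consistently, copies the input, and appends a separator $\#$.

Each of the next $s$ stages uses two string variables $x$ and $y$. Within every $\#$-terminated group it appends the symbols alternately to $x$ and $y$, starting with $x$. It appends each $\#$ to both, and finally outputs $xy$. By induction, after $i$ such stages there are $2^i$ groups. For $0\le c<2^i$, group $c$ lists the input positions congruent to $c$ modulo $2^i$, counting from 0.

The last stage checks three conditions:

- all groups are nonempty, and the middle symbols of their first triples spell an initial configuration for the given machine input, with any number of blanks;
- within each group, the middle symbol of every later triple is $\tau$ of the preceding triple;
- some middle symbol contains the accepting state.

The first two conditions force the middle symbols of the input to spell a prefix of the concatenated configurations of the computation. So this pipeline, which has polynomial size, has a nonempty domain exactly when the machine accepts. ∎

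### 5.3 Checking pre/post conditions

A *streaming acceptor* is a 1-list transducer used only for its domain. Sortedness is a typical property that it can express.

**Corollary 1.** *Fix $k$ and $m$, and let one streaming acceptor for each input list be given as a precondition. The following problems are in PSPACE for $k$-list pipelines of depth at most $m$: whether two pipelines agree on all inputs satisfying the preconditions, and whether every output of a pipeline on such inputs is accepted by a given streaming acceptor.*

*Proof.* Run the preconditions inside the first stage, advancing each when its list is read. This product has polynomial size for fixed $k$, and Theorem 1 solves the first problem. For the second, append a stage that copies its input if the postcondition accepts it and is undefined otherwise. Check that this does not change the function computed. ∎

### 5.4 An undecidable extension

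The stage that combines the lists cannot be moved to a later place in the pipeline.

**Theorem 2.** *Given 1-list transducers $S_1,S_2$ and a 2-list transducer $S$, it is undecidable whether $(w_1,w_2)\mapsto[\![S]\!]([\![S_1]\!](w_1),[\![S_2]\!](w_2))$ is nowhere defined. This holds without data tests.*

*Proof.* We adapt the argument of [16]. Let the morphisms $f_1,f_2$ be an instance of Post's correspondence problem. Let $S_1$ and $S_2$ map a nonempty $w$ to $w\#w$, using two string variables. On the first copies, $S$ checks that the tag string of $w_2$ is the image under $f_1$ of the tag string of $w_1$. On the second copies it checks the same for $f_2$. The domain is nonempty exactly when the instance has a solution. ∎

## 6 Related Work

The one-list model and its PSPACE bound are due to Alur and Černý [3]. Over finite alphabets, decidability of equivalence has since been extended to copyful transducers [11] and to finite-valued ones [14]. These extensions concern one list and are incomparable with ours. Over finite alphabets the one-list model is closed under composition [4], and reversible transducers make composition efficient [9]. Bojańczyk and Stefański [8] obtain closure under composition and decidable equivalence for data with equality, by imposing a single-use restriction on data values. Our pipelines have no such restriction. Guessing entry and exit states, as in Lemma 1, is a standard way to compose transducers. Encoding outputs as numbers is also standard, see [17].

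Harju and Karhumäki [13] proved that equivalence of deterministic multitape automata over finite alphabets is decidable. For a fixed number of tapes, Worrell [19] gave a randomized polynomial-time algorithm based on isolation. Deterministic quasi-polynomial and polynomial algorithms followed [5, 6]. Lemma 6 follows this identity-testing approach, and its claim is the argument of [1]. We included the proof to obtain a space bound that is uniform in the number of tapes.

The closest work on infinite alphabets is by Bojańczyk, Klin and Moerman [7], who decide equivalence of one-tape weighted register automata over ordered data in exponential time. We follow their plan of bounding a counterexample and then restricting to a finite data domain. Their bound comes from chains of spaces spanned by the configurations reached on input prefixes. With several lists, two runs need not pass through common prefixes, and Section 4 replaces that step.

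The functionals of Lemma 2 are classical in the theory of the braid arrangement. Iterated jumps across hyperplanes appear in the work of Varchenko and Gelfand [18], and the alternating sum used for equalities is a Dynkin element [2, 15]. Our contribution there is Lemmas 3–5: the relevant functionals have finite encodings that do not depend on the interleaving of the lists, and can be evaluated along every interleaving. Connections between two-party protocols and weighted automata are studied in [20].

## 7 Conclusions

Equivalence of deterministic copyless streaming transducers over ordered data stays in PSPACE when a transducer reads any number of lists and its output passes through a fixed number of further one-list transducers. Unbounded depth makes the problem EXPSPACE-complete, and preprocessing the lists before combining them makes it undecidable.

Our PSPACE lower bound uses data variables, so it does not determine the exact complexity for one list and one stage over a finite alphabet. We have also worked only at the level of transducers. A natural next step is to extend the imperative and functional languages of [3] to several lists.
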